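# Any Markov Correlation Reduces the Minimax Regret of Codebook Learning to $T^{1/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wu, Li, Xu, Sun and Liu cast codebook selection over a time-correlated additive noise channel as a bandit problem. They obtain regret $\tilde{\mathcal O}(\sqrt{NT})$ for $N$ codebooks and $T$ rounds, which is vacuous when $N\ge T$. We ask what regret is attainable when $N$ is unrestricted, and whether time correlation changes the answer. We consider codewords in $\mathbb R^d$, $d\ge2$, and noise innovations with an unknown light-tailed, square-integrable density. For independent noise, the minimax regret is $\tilde\Theta(T^{1-1/(2d+2)})$. For first-order Markov noise with any fixed positive correlation, it is $T^{1/2+o(1)}$. Both exponents hold for every codebook size $M\ge4$. For $d\ge3$ we also determine the order of the correction: the Markov regret is $T^{1/2+\Theta(1/\log\log T)}$.

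**Index Terms**—Time-correlated channels, codebook selection, multi-armed bandit, minimax regret, infinite convolutions.

## I. Introduction

A transmitter that does not know the noise distribution can still adapt its constellation by trying candidates and counting errors. Wu et al. [1] formalize this procedure. In each round a codebook is chosen from a super-codebook of size $N$, and only its symbol error rate is observed. Their main example of time-correlated noise is the Markov process $Z_t=\sqrt{1-\mu}\,Z_{t-1}+\sqrt\mu\,\epsilon_t$. Their simulations suggest that stronger correlation improves learning.

Their regret bound does not capture such an improvement. It contains a variance term of order $\sqrt{NT}$ for every $\mu$, as long as the error probabilities stay away from $0$ and $1$. It also treats the codebooks as unrelated arms, although all of them face the same noise. A fine grid of constellations makes $N$ much larger than $T$, and the bound then gives no guarantee.

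In this paper, we determine how hard codebook selection can be when the super-codebook is arbitrarily large. The contributions are as follows.

- We give an algorithm with regret $\tilde{\mathcal O}(T^{1-1/(2d+2)})$ for every super-codebook. It applies to arbitrarily dependent bounded noise whose conditional densities are bounded in $L^2$.
- We show that this rate is optimal for independent noise. More precisely, the rate $\sqrt{NT}$ is unavoidable up to $N=T^{d/(d+1)}$, and further codebooks cost only logarithmic factors.
- We show that every fixed $0<\mu<1$ lowers the exponent to $1/2$. For $d\ge3$, the excess over $1/2$ is asymptotically within absolute constant factors of $d\log\frac1{1-\mu}\big/\log\log T$. The lower bound holds against all learners, including those that try to predict the noise.

Section II discusses earlier work, and Section III defines the problem. Sections IV and V state the upper and lower bounds. Section VI concludes, and the appendix contains the proofs.

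## II. Related Works

Generalization bounds for codebooks and decoders learned from independent channel samples appear in [2]–[4]. The closest work is [1], which applies the bandit algorithm of [5] to codebook selection and leaves lower bounds for future work. The classical $\sqrt{NT}$ lower bound [6] does not apply directly, because the losses of different codebooks cannot be assigned freely. Metric bandit methods [7] would treat a codebook as a point of $\mathbb R^{Md}$, giving exponents that tend to $1$ as $M$ grows. Smoothed online learning [8], [9] uses density assumptions similar to ours, but with full information. In bandits with dependent losses, a learner may outperform every fixed arm [10]. Our Markov lower bound has to control this effect.

Our algorithm is assembled from known parts: exponential weights for linear and kernel losses [11], [13], a variance correction [12], regularized optimal design [14], spectral truncation [15], and interleaving of copies [16]. Fourier decay for convex sets [17] and for infinite convolutions [18] is classical. Keeping an infinite Fourier product large along a geometric progression goes back to Erdős [19]. Hiding an optimum between two opposing thresholds also occurs in bilateral trade [20]. What is new here is the determination of the rates for codebook learning, together with the two lower-bound constructions.

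## III. Problem Formulation

### A. Notation Conventions

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\hat f(\xi)=\int e^{i\langle\xi,z\rangle}f(z)\,dz$. Logarithms are natural. Unspecified constants may depend on the fixed parameters $d,M,\gamma_X,\mu,L$ introduced below, but never on $N$ or $T$. A tilde on asymptotic notation hides powers of $\log T$.

### B. Time-Correlated Channel Model

A codebook $C=\{\mathbf x^j\}_{j\in[M]}\subset\mathbb R^d$ consists of $M$ distinct codewords of norm at most $\gamma_X$. In round $t$, the channel adds $Z_t$ to its input, and the receiver uses nearest neighbor decoding. As in [1], the loss is the symbol error rate $\ell(C,Z_t)$, where

$$
\ell(C,z)=\frac1M\sum_{j=1}^M\mathbb 1\Big\{\exists j':\ \langle z,\mathbf x^{j'}-\mathbf x^j\rangle>\tfrac12\|\mathbf x^{j'}-\mathbf x^j\|^2\Big\}. \tag{1}
$$

For $\mu\in(0,1]$, put $\rho=\sqrt{1-\mu}$ and

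$$
Z_t=\rho Z_{t-1}+\sqrt\mu\,\epsilon_t. \tag{2}
$$

The case $\mu=1$ is independent noise.

**Assumption 1.** The initial state is deterministic, with $\|Z_0\|\le L$. The innovations $\epsilon_t$ are i.i.d. with an unknown density in the class

$$
\mathcal P_L=\Big\{f:\ \|f\|_{L^2}\le L,\ \ \int e^{\sqrt{\|z\|}}f(z)\,dz\le L\Big\}.
$$

No smoothness is assumed. For a suitable $L$, this class contains the Gaussian and Laplace mixtures simulated in [1].

### C. Online Optimization Procedure

The learner knows $T$, the fixed parameters, and a super-codebook $\mathbf C$ of $N$ codebooks. In round $t$, it chooses $C_t\in\mathbf C$, possibly at random, and observes only $\ell(C_t,Z_t)$. Its regret is

$$
\mathrm{Reg}_T=\sum_{t=1}^T\ell(C_t,Z_t)-\min_{C\in\mathbf C}\sum_{t=1}^T\ell(C,Z_t).
$$

We study

$$
\mathcal R_T(\mu)=\sup_{\mathbf C}\ \inf_{\text{learner}}\ \sup_{f,Z_0}\ \mathbb E[\mathrm{Reg}_T].
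$$

Here $\mathbf C$ ranges over super-codebooks of all finite sizes, and $(f,Z_0)$ ranges over the pairs allowed by Assumption 1.

## IV. Learning Codebooks via Linear Bandits

### A. Preliminaries

We first allow more general noise than (2). Let $Q=[-R,R]^d$ with $R\ge1$. Let $\Pi_k$ be the orthogonal projection of $L^2(Q)$ onto the frequencies $\xi\in\frac\pi R\mathbb Z^d$ with $\|\xi\|_\infty\le k$, and put $\Pi_k^\perp=I-\Pi_k$.

**Assumption 2.** The noise takes values in $Q$ and is adapted to a filtration $(\mathcal F_t)$ that is independent of the learner's randomization. There are $\tau\in[T]$, $S\ge1$ and $k,\delta>0$ such that, for $t\ge\tau$, the law of $Z_t$ given $\mathcal F_{t-\tau}$ has a density $p_t$ with

$$
\|p_t\|_{L^2}\le S,\qquad\|\Pi_k^\perp p_t\|_{L^2}\le\delta S.
$$

Lemma 2 in the appendix assigns to each codebook $C$ a function $\underline\ell:Q\to[0,1]$, taken from a fixed finite family, such that

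$$
\underline\ell\le\ell(C,\cdot)\ \text{ on }Q,\qquad\|\ell(C,\cdot)-\underline\ell\|_{L^2(Q)}\le\frac1{ST}. \tag{3}
$$

Among the members of $\mathbf C$ assigned the same function, keep one representative. Index the representatives by $a\in\mathcal A$, and write $\ell_a$ and $\underline\ell_a$ for their losses and assigned functions. By the same lemma,

$$
\Gamma:=1+\log|\mathcal A|=\mathcal O\big(M^2\log(MRST)\big),
$$

with a constant that depends only on $d$.

Define the features and the effective dimension by

$$
\phi_a=\sqrt2\,S\big(\Pi_k\ell_a+\delta\,\Pi_k^\perp\ell_a\big),\qquad D=(Rk+1)^d+\frac{4d(2R)^{d-1}S^2\delta^2T}{k}.
$$

For a distribution $w$ on $\mathcal A$, let $\Sigma(w)=\sum_aw(a)\,\phi_a\otimes\phi_a$. Let $\nu$ maximize $\log\det(\Sigma(w)+I/T)$, where the determinant is taken on the span of the features.

### B. Exponential Weights with Fourier Features

The learner plays arbitrarily in the first $\tau-1$ rounds. It then runs a separate copy of Algorithm 1 on each residue class of rounds modulo $\tau$.

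> **Algorithm 1: Exponential Weights for Learning Codebooks**
>
> **Input:** $n=\lceil T/\tau\rceil$, $\eta=\sqrt{\Gamma/(11Dn)}$ and $\gamma=2\eta D$. If $\gamma>1/2$, play arbitrarily.
>
> **Initialize:** $v$ is uniform on $\mathcal A$.
>
> **For** each round $t$ of this copy:
> 1. Set $w_t=(1-\gamma)v+\gamma\nu$ and $\Sigma_t=\Sigma(w_t)+I/T$.
> 2. Transmit with codebook $A_t\sim w_t$ and observe $\ell_{A_t}(Z_t)$.
> 3. For each $a$, set $\kappa_t(a)=\langle\phi_a,\Sigma_t^{-1}\phi_a\rangle$ and $y_t(a)=\langle\phi_a,\Sigma_t^{-1}\phi_{A_t}\rangle\,\ell_{A_t}(Z_t)$.
> 4. Set $\tilde y_t(a)=y_t(a)-3\eta\kappa_t(a)$, multiply $v(a)$ by $e^{-\eta\tilde y_t(a)}$, and normalize $v$.

**Theorem 1.** *Under Assumption 2, for every super-codebook, this learner satisfies*

$$
\mathbb E[\mathrm{Reg}_T]\le20\sqrt{\tau\Gamma DT}+\tau.
$$

Taking $\tau=\delta=1$ and $k=T^{1/(d+1)}$ gives the following bound.

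**Corollary 1.** *Suppose that $Z_t\in Q$ and that its conditional density given the past has $L^2$ norm at most $S$, where $R,S=\tilde{\mathcal O}(1)$. Then, uniformly in $N$,*

$$
\mathbb E[\mathrm{Reg}_T]=\tilde{\mathcal O}\big(T^{1-\frac1{2d+2}}\big).
$$

**Remark 1.** The quantity $D$ takes the place of $N$ in the bound of [1]. It does not depend on $M$, because decoding regions are convex however many facets they have. The noise distribution may change in every round.

### C. The Gain from Markov Correlation

**Theorem 2.** *We have $\mathcal R_T(1)=\tilde{\mathcal O}(T^{1-1/(2d+2)})$. For every fixed $0<\mu<1$,*

$$
\mathcal R_T(\mu)\le\sqrt T\,\exp\Big(\Big(\frac d2\log\frac1\rho+o(1)\Big)\frac{\log T}{\log\log T}\Big).
$$

**Remark 2.** The learner makes no attempt to predict the noise. The gain arises because $Z_t$ is a sum of rescaled copies of one innovation law. Its density can oscillate at frequency $\xi$ only if $f$ oscillates at each of $\sqrt\mu\,\xi,\sqrt\mu\,\rho\xi,\sqrt\mu\,\rho^2\xi,\dots$. The $L^2$ energy of $f$ has to be shared among all these frequencies.

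## V. Lower Bounds for Learning Codebooks

In this section, $L$ is at least a constant that depends on $d,M,\gamma_X,\mu$.

### A. Independent Noise

**Theorem 3.** *Let $d\ge2$, $M\ge3$ and $\mu=1$. For every $2\le N\le T^{d/(d+1)}$, there is a super-codebook of size $N$ on which every learner has $\mathbb E[\mathrm{Reg}_T]=\Omega(\sqrt{NT})$ for some $f\in\mathcal P_L$.*

**Remark 3.** The noise places a small mass on two thin plates, which lie along two decision boundaries of a hidden codebook. For any other codebook, the errors gained on one plate almost cancel those lost on the other.

### B. Markov Noise

**Theorem 4.** *Let $d\ge2$, $M\ge4$ and $0<\mu<1$. Then $\mathcal R_T(\mu)=\Omega(\sqrt T/\log^2T)$. If $d\ge3$, then moreover*

$$
\mathcal R_T(\mu)\ge\sqrt T\,\exp\Big(\Big(\frac{d-2}{10}\log\frac1\rho-o(1)\Big)\frac{\log T}{\log\log T}\Big).
$$

**Remark 4.** The innovation density oscillates along a geometric progression of frequencies in a hidden direction. The low frequencies would normally reveal that direction. We choose their phases so that they affect only the odd part of the stationary law, which the error rates of the chosen codebooks do not detect. The codebooks are also so close to one another that predicting the noise brings a negligible gain.

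Theorems 2–4 combine as follows.

**Corollary 2.** *For $d\ge2$ and $M\ge4$,*

$$
\lim_{T\to\infty}\frac{\log\mathcal R_T(\mu)}{\log T}=\begin{cases}1-\dfrac1{2d+2},&\mu=1,\\[2mm]\dfrac12,&0<\mu<1.\end{cases}
$$

*If $d\ge3$ and $0<\mu<1$, then $\mathcal R_T(\mu)=T^{1/2+\Theta(1/\log\log T)}$. In particular, regret $\tilde{\mathcal O}(\sqrt T)$ is then unattainable.*

## VI. Conclusion

We have determined the minimax regret exponent of codebook selection from error counts, with no limit on the number of candidates. The exponent jumps between independent noise and Markov noise of any fixed correlation.

The results are asymptotic, and the lower bounds use specially constructed super-codebooks, so a particular super-codebook may be easier. We have not determined the exact constant in the Markov correction, or its order for $d=2$. The exponent for independent noise with a uniformly bounded density also remains open.

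## Appendix

### A. Proof of Theorem 1

**Lemma 1.** *Every codebook satisfies $\|\Pi_k^\perp\ell(C,\cdot)\|_{L^2(Q)}^2\le2d(2R)^{d-1}/k$.*

*Proof.* By (1), the function $1-\ell(C,\cdot)$ is an average of indicators of convex sets. By the triangle inequality, it suffices to treat one convex set $V\subset Q$. Extend its indicator periodically, and let $c_\xi$ be its coefficients in the orthonormal Fourier basis. Each line parallel to $\mathbf e_i$ meets $V$ in an interval, so for $h>0$,

$$
\sum_\xi2(1-\cos h\xi_i)|c_\xi|^2=\|\mathbb 1_V(\cdot+h\mathbf e_i)-\mathbb 1_V\|_{L^2(Q)}^2\le2h(2R)^{d-1}.
$$

Average over $h\in[0,2/k]$. When $|\xi_i|>k$, the average of $2(1-\cos h\xi_i)$ is at least $1$. Hence $\sum_{|\xi_i|>k}|c_\xi|^2\le2(2R)^{d-1}/k$. Summing over $i$ proves the lemma. ∎

**Lemma 2.** *There is a family of $\exp(\mathcal O(M^2\log(MRST)))$ functions that contains, for every codebook, a function satisfying (3).*

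*Proof.* Each half-space in (1) has the form $\{\langle z,u\rangle>r\}$ with $\|u\|=1$ and $r>0$. If $r>R\sqrt d$, replace it by the empty set. Otherwise, replace $u$ by a nearest point of a fixed $\varepsilon$-net of the sphere, and replace $r$ by the least multiple of $\varepsilon$ above $r+\varepsilon R\sqrt d$.

Within $Q$, the new half-space is contained in the old one, and their difference has volume $\mathcal O(\varepsilon R^d)$. Making these replacements in (1) gives $\underline\ell\le\ell(C,\cdot)$ with squared $L^2$ error $\mathcal O(M\varepsilon R^d)$. Thus (3) holds with $1/\varepsilon$ polynomial in $M,R,S,T$. Each of the fewer than $M^2$ half-spaces has $\mathcal O(R\varepsilon^{-d})$ possible replacements. ∎

The rank of $\Pi_k$ is at most $(Rk+1)^d$. After removing that many of the largest eigenvalues of $\Sigma(w)$, the remaining ones sum to at most $\operatorname{tr}(\Pi_k^\perp\Sigma(w))$. Lemma 1 therefore gives, for every $w$,

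$$
\operatorname{tr}\big[\Sigma(w)(\Sigma(w)+I/T)^{-1}\big]\le(Rk+1)^d+T\operatorname{tr}\big(\Pi_k^\perp\Sigma(w)\big)\le D.
$$

The first-order optimality condition for $\nu$ then gives $\langle\phi_a,(\Sigma(\nu)+I/T)^{-1}\phi_a\rangle\le D$ for every $a$.

Consider one copy, which has at most $n$ rounds. We show that its expected regret is at most $14\sqrt{\Gamma Dn}$. If $\gamma>1/2$, this bound exceeds $n$. We may therefore assume $\gamma\le1/2$, so that $\eta\le1/4$.

Let $v_t$ be the value of $v$ at the start of round $t$. Since $\Sigma_t\succeq\gamma(\Sigma(\nu)+I/T)$ and $v_t\le2w_t$,

$$
\kappa_t(a)\le\frac1{2\eta},\qquad|y_t(a)|\le\frac1{2\eta},\qquad\sum_av_t(a)\kappa_t(a)\le2D. \tag{4}
$$

Let $\mathbb E_t$ condition on $\mathcal F_{t-\tau}$ and on the earlier actions of this copy. Put

$$
\theta_t=\frac{\Pi_kp_t+\delta^{-1}\Pi_k^\perp p_t}{\sqrt2\,S}.
$$

Then $\|\theta_t\|_{L^2}\le1$ and $m_t(a):=\mathbb E_t\ell_a(Z_t)=\langle\phi_a,\theta_t\rangle$. It follows that

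$$
\mathbb E_ty_t(a)=m_t(a)-T^{-1}\langle\phi_a,\Sigma_t^{-1}\theta_t\rangle.
$$

Using Cauchy–Schwarz, $\Sigma_t\succeq I/T$ and $\Sigma_t\succeq\Sigma(w_t)$, we obtain

$$
|\mathbb E_ty_t(a)-m_t(a)|\le\sqrt{\frac{\kappa_t(a)}T}\le\eta\kappa_t(a)+\frac1{4\eta T},\qquad\mathbb E_ty_t(a)^2\le\kappa_t(a). \tag{5}
$$

By (4) and (5),

$$
\mathbb E\sum_t\ell_{A_t}(Z_t)\le\mathbb E\sum_t\langle v_t,\tilde y_t\rangle+\gamma n+8\eta Dn+\frac1{4\eta}. \tag{6}
$$

The same estimates give $-\eta\tilde y_t(a)\le1$ and $\mathbb E_t\tilde y_t(a)^2\le5\kappa_t(a)$. Apply $e^x\le1+x+x^2$, valid for $x\le1$, to the logarithm of the total unnormalized weight. This yields

$$
\mathbb E\sum_t\langle v_t,\tilde y_t\rangle\le\mathbb E\min_a\sum_t\tilde y_t(a)+\frac{\log|\mathcal A|}\eta+10\eta Dn. \tag{7}
$$

By (3), we have $m_t(a)-\mathbb E_t\underline\ell_a(Z_t)\le1/T$. Apply the same exponential inequality to $x=\eta(y_t(a)-\underline\ell_a(Z_t))$ and use (5). The terms in $\kappa_t(a)$ cancel against the correction in $\tilde y_t(a)$, leaving

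$$
\mathbb E_t\exp\big(\eta(\tilde y_t(a)-\underline\ell_a(Z_t))\big)\le\exp\Big(\frac1{4T}+\frac\eta T+2\eta^2\Big).
$$

Iterating over $t$, summing over $a$ and applying Jensen's inequality gives

$$
\mathbb E\max_a\sum_t\big(\tilde y_t(a)-\underline\ell_a(Z_t)\big)\le\frac{\log|\mathcal A|}\eta+\frac1{4\eta}+1+2\eta n. \tag{8}
$$

Finally, $\min_a\sum_t\underline\ell_a(Z_t)\le\min_{C\in\mathbf C}\sum_t\ell(C,Z_t)$. Adding (6)–(8) bounds the expected regret of the copy by

$$
2\Gamma/\eta+22\eta Dn\le14\sqrt{\Gamma Dn}.
$$

The total regret is at most $\tau$ plus the sum of the regrets of the $\tau$ copies. Since $n\le2T/\tau$, Theorem 1 follows. ∎

### B. Proof of Theorem 2

The next lemma uses a simple form of the large sieve inequality [21].

**Lemma 3.** *Let $f\in\mathcal P_{2L}$ and $m\ge3$. If $\xi_1,\dots,\xi_m$ lie on a line at mutual distances at least $1$, then*

$$
\prod_{j=1}^m|\hat f(\xi_j)|\le\delta_m:=\Big(\frac{c\log^dm}{\sqrt m}\Big)^m,
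$$

*where $c$ depends only on $d$ and $L$.*

*Proof.* Choose complex numbers $\omega_j$ of modulus one such that $F(z)=\sum_j\omega_je^{i\langle\xi_j,z\rangle}$ satisfies $\int fF=\sum_j|\hat f(\xi_j)|$. Put $r=\log^2m\ge1$. The mass of $f$ outside the ball of radius $r$ is at most $2L/m$, so this region contributes at most $2L$ to $\int f|F|$. Inside the ball,

$$
\int_{\|z\|\le r}|F|^2\le\sqrt e\int|F|^2e^{-\|z\|^2/(2r^2)}\le\sqrt e\,(2\pi r^2)^{d/2}\sum_{j,l}e^{-r^2\|\xi_j-\xi_l\|^2/2}=\mathcal O(r^dm).
$$

Cauchy–Schwarz gives $\sum_j|\hat f(\xi_j)|=\mathcal O(\sqrt m\log^dm)$. The inequality of arithmetic and geometric means finishes the proof. ∎

Let $r_T=\log^2(2LT^2)$. Each innovation has norm greater than $r_T$ with probability at most $1/(2T^2)$. The event that this ever happens contributes at most $1$ to the expected regret, so we condition on its complement. The innovations are then i.i.d. with a density in $\mathcal P_{2L}$, which we again call $f$.

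Both $Z_t$ and $\sqrt\mu\,\epsilon_t$ now lie in $Q$ for $R=L+r_T/(1-\rho)$. The density of $\sqrt\mu\,\epsilon_t$ has $L^2$ norm at most $S=2L\mu^{-d/4}$. For $\mu=1$, the claim follows from Corollary 1.

For $\mu<1$, let $m\ge3$ be the least integer with $\delta_m\le T^{-1/2}$. Then

$$
m=(1+o(1))\frac{\log T}{\log\log T}.
$$

Set $\tau=m+1$ and $k=\rho^{-m}/(\sqrt\mu\,(1-\rho))$. The density $p_t$ of $Z_t$ given $\mathcal F_{t-\tau}$ satisfies

$$
|\hat p_t(\xi)|=\prod_{j=0}^m|\hat f(\sqrt\mu\,\rho^j\xi)|.
$$

If $\|\xi\|>k$, the frequencies with $1\le j\le m$ are at mutual distances at least $1$. Lemma 3 then gives $|\hat p_t(\xi)|\le T^{-1/2}|\hat f(\sqrt\mu\,\xi)|$. By Parseval's identity on $Q$, Assumption 2 holds with $\delta=T^{-1/2}$.

Thus $D=\tilde{\mathcal O}(\rho^{-md})$, and Theorem 1 gives regret $\tilde{\mathcal O}(\sqrt T\rho^{-md/2})$. This is the stated bound. ∎

### C. Proof of Theorem 3

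Scaling the codebooks and the noise by the same constant leaves all losses unchanged. In both lower bounds we may therefore ignore the power constraint, at the price of enlarging the required $L$.

*Step 1: the codebooks.* Write $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. For a small vector $a=(a_0,a')\in\mathbb R^d$, let

$$
\mathbf r(a)=\frac{2(1+a_0)}{1+\|a'\|^2}\,(1,-a'). \tag{9}
$$

The point $z$ is closer to $\mathbf r(a)$ than to $0$ exactly when $x>1+a_0+\langle a',y\rangle$. Let $\mathsf P$ swap the first two coordinates, and set

$$
C_a=\{0,\ \mathbf r(a),\ \mathsf P\mathbf r(-a)\}\cup\{-10j\,\mathbf e_1:1\le j\le M-3\}.
$$

At $a=0$, the first three codewords are $0$, $2\mathbf e_1$ and $2\mathbf e_2$. By continuity, there is $c_0\in(0,1)$ such that the following holds whenever $\|a\|\le c_0$. If $\|z-\mathbf e_1\|\le4c_0$, then

$$
\begin{aligned}
M\ell(C_a,z)&=\mathbb 1\{x>1+a_0+\langle a',y\rangle\},\\
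M\ell(C_a,\mathsf Pz)&=\mathbb 1\{x>1-a_0-\langle a',y\rangle\}.
\end{aligned} \tag{10}
$$

In addition, $M\ell(C_a,\cdot)$ equals $0$ on the ball of radius $c_0$ about $0$, and equals $1$ on the ball of radius $c_0$ about $\frac32\mathbf e_1$.

*Step 2: a localized function.* Choose a smooth even function $g$, supported in $[-1,1]$, with $g(0)>0$, $|g'|\le1$, and $\int t^jg(t)\,dt=0$ for $0\le j<d$. For example, take a small multiple of the $2d$-th derivative of an even bump function that equals $t^{2d}$ near $0$.

Let $\zeta$ have density $(1+g')/2$ on $[-1,1]$. Then, for all real $h$,

$$
\Pr(\zeta>h)+\Pr(\zeta>-h)=1-g(h). \tag{11}
$$

Let $Y\in\mathbb R^{d-1}$ be independent of $\zeta$, with a smooth radial density supported in the ball of radius $c_0$. Let $\varphi$ be the density of one coordinate of $Y$. Define $G(\alpha)=\mathbb E\,g(\alpha_0+\langle\alpha',Y\rangle)$ for $\alpha=(\alpha_0,\alpha')$. We claim that

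$$
G(0)=g(0),\qquad|G(\alpha)|=\mathcal O\big((1+\|\alpha\|)^{-d-1}\big). \tag{12}
$$

It suffices to consider $\|\alpha\|\ge3$. If $|\alpha_0|>1+\|\alpha'\|$, then $G(\alpha)=0$. Otherwise $\|\alpha'\|\ge\|\alpha\|/3$, and

$$
G(\alpha)=\frac1{\|\alpha'\|}\int g(t)\,\varphi\Big(\frac{t-\alpha_0}{\|\alpha'\|}\Big)\,dt.
$$

Expand the factor $\varphi$ in powers of $t$. The terms of degree less than $d$ integrate to zero, and the remainder is $\mathcal O(\|\alpha'\|^{-d})$. This proves (12).

*Step 3: the noise.* Fix $J$ so large that $G\le g(0)/2$ on $J\mathbb Z^d\setminus\{0\}$. Put $w=c_1N^{-1/d}$, with $c_1\le c_0$ small enough that $Jw\mathbb Z^d$ has at least $N$ points of norm at most $c_0$. Use $N$ such points to index the super-codebook. Put $\Delta=c_2\sqrt{N/T}$ with $c_2\le1/2$.

For an index $b$, let

$$
V_b=(1+b_0+\langle b',Y\rangle+w\zeta,\ Y).
$$

Under hypothesis $b$, the noise is distributed as $V_b$ or as $\mathsf PV_{-b}$, each with probability $\Delta/2$. Otherwise it is uniform on one of the two balls from Step 1, each with probability $(1-\Delta)/2$.

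This density has bounded support and $L^2$ norm $\mathcal O(1+\Delta/\sqrt w)$. Since $N^{1+1/d}\le T$, it belongs to $\mathcal P_L$ for a constant $L$. By (10) and (11), the scaled feedback $M\ell(C_a,Z_t)$ is Bernoulli with mean

$$
\frac12-\frac\Delta2\,G\Big(\frac{a-b}w\Big).
$$

*Step 4: testing.* Let $P_b$ be the law of the interaction under hypothesis $b$. Let $P_\circ$ be its law when all scaled feedback consists of independent fair bits. Let $n_a$ count the uses of $C_a$. The chain rule and (12) give

$$
\frac1N\sum_b\mathrm{KL}(P_\circ\|P_b)\le\frac{\Delta^2}N\sum_a\mathbb E_\circ[n_a]\sum_bG\Big(\frac{a-b}w\Big)^2=\mathcal O(c_2^2).
$$

For small $c_2$, Pinsker's inequality yields

$$
\frac1N\sum_b\mathbb E_b[n_b]\le\frac TN+\frac T4\le\frac{3T}4.
$$

Under hypothesis $b$, each use of a codebook other than $C_b$ has expected excess loss at least $\Delta g(0)/(4M)$. Some $b$ therefore gives expected regret $\Omega(\Delta T)=\Omega(\sqrt{NT})$. ∎

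### D. Proof of Theorem 4

For a density $g$ on $\mathbb R^{d-1}$, let $Y^{(g)}=\sum_{j\ge0}\rho^jE_j$, where the $E_j$ are i.i.d. with density $g$. A *$(K,\Delta)$-family* consists of:

- densities $g_1,\dots,g_K$, each bounded by $c^{-1}\exp(-c\|y\|^{2/3})$ for a fixed constant $c>0$;
- functions $h_a(y)=|\langle u_a,y\rangle-t_a|$ for $a\in[K]$, with $\|u_a\|=1$ and $|t_a|\le1$.

We require that, for some $\beta$,

$$
\mathbb E\,h_a(Y^{(g_b)})=\beta-\Delta\,\mathbb 1\{a=b\}\qquad\text{for all }a,b\in[K]. \tag{13}
$$

**Lemma 4.** *Let $d\ge3$. There is a constant $c'>0$ such that, for all large $m$, a $(K,\Delta)$-family exists with $K=\lceil c'\rho^{-m(d-2)}\rceil$ and $\Delta\ge(c'/m)^m$.*

*Proof.* We first choose a radial probability density $\chi$ on $\mathbb R^{d-1}$. It should have the decay required above, and $\hat\chi$ should be positive on the open unit ball and zero outside it. The standard construction [22] starts from

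$$
\prod_{i=1}^{d-1}\prod_{j\ge1}\Big(\frac{\sin(y_i/j^{3/2})}{y_i/j^{3/2}}\Big)^2.
$$

Each factor with $j\le(|y_i|/2)^{2/3}$ is at most $1/4$, which gives the decay. The Fourier transform is a multiple of an infinite convolution of uniform densities. It is positive on an open cube and zero elsewhere. Averaging over rotations, rescaling and normalizing gives $\chi$.

Put $\kappa=\min\{1,(\rho^{-1/2}-1)/2\}$, $\chi_\kappa(y)=\kappa^{d-1}\chi(\kappa y)$, and $r_j=\rho^{1/2-j}$. For a unit vector $u$, define

$$
g_u(y)=\frac{\chi(y)}2+\frac{\chi_\kappa(y)}2\Big[1+\frac1m\Big(\sin(r_1\langle u,y\rangle)+\sum_{j=2}^{m-1}\cos(r_j\langle u,y\rangle)-\sin(r_m\langle u,y\rangle)\Big)\Big].
$$

The bracket lies in $[0,2]$. The oscillating terms integrate to zero because $r_j>\kappa$. Hence $g_u$ is a probability density, and it has the required decay uniformly in $u$ and $m$.

On the unit ball, $\hat g_u=(\hat\chi+\hat\chi_\kappa)/2$. Outside it, $\hat g_u$ vanishes except on the disjoint open balls $\pm\mathcal B_j$, where $\mathcal B_j$ has center $r_ju$ and radius $\kappa$. On $\mathcal B_j$,

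$$
\hat g_u(\xi)=\frac{\omega_j}{4m}\,\hat\chi\Big(\frac{\xi-r_ju}\kappa\Big),\qquad\omega_1=i,\quad\omega_2=\dots=\omega_{m-1}=1,\quad\omega_m=-i.
$$

Let $\Phi_u(\xi)=\prod_{l\ge0}\hat g_u(\rho^l\xi)$ be the characteristic function of $Y^{(g_u)}$. On the open unit ball, it equals a continuous positive radial function $\Phi_0$ that does not depend on $u$ or $m$. Elsewhere it vanishes outside the balls $\pm\mathcal B_j$.

If $\xi\in\mathcal B_j$, then $\rho^l\xi\in\mathcal B_{j-l}$ for $l<j$, and $\|\rho^j\xi\|\le\sqrt\rho+\rho\kappa<1$. Therefore

$$
\Phi_u(\xi)=\frac{\omega_1\cdots\omega_j}{(4m)^j}\,\Phi_0(\rho^j\xi)\prod_{l=0}^{j-1}\hat\chi\Big(\frac{\rho^l(\xi-r_ju)}\kappa\Big).
$$

This is purely imaginary for $j<m$. For $j=m$ it is real and nonnegative. On the concentric ball of radius $\kappa/2$ inside $\mathcal B_m$, it is at least $(c''/m)^m$ for a constant $c''>0$. The values on $-\mathcal B_j$ are the complex conjugates.

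Now use the identity $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}\,dt$. For every unit vector $v$, it gives

$$
\mathbb E|\langle v,Y^{(g_u)}\rangle|=\beta-\frac2\pi\int_{\{t>0:\ tv\in\pm\mathcal B_m\}}\frac{\Phi_u(tv)}{t^2}\,dt,
$$

where $\beta$ depends only on $\Phi_0$.

The subtracted term is zero if the sine of the angle between $u$ and $v$ is at least $\kappa/r_m$. For $v=u$, call it $\Delta$. By rotational symmetry, $\Delta$ does not depend on $u$, and

$$
\Delta=\Omega\big(r_m^{-2}(c''/m)^m\big).
$$

The unit sphere of $\mathbb R^{d-1}$ contains $\Omega(r_m^{d-2})$ directions $u_a$ with this pairwise separation. Taking $g_a=g_{u_a}$ and $t_a=0$, and choosing $c'$ small, proves the lemma. ∎

**Lemma 5.** *Let $d\ge2$ and $M\ge4$. If a $(K,\Delta)$-family exists with $2\le K\le T^{1/20}$ and $\Delta\ge T^{-1/5}$, then for large $T$,*

$$
\mathcal R_T(\mu)=\Omega\big(\sqrt{KT}/\log^2T\big).
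$$

*Proof.* The decay condition and (13) give $\Delta\le\beta=\mathcal O(1)$. Put

$$
s=\frac1{\log T},\qquad B=\log^3T,\qquad\tau=\lceil\log^2T\rceil,\qquad q=\frac{s^2}\Delta\sqrt{\frac KT}.
$$

For large $T$, we have $T^{-1}\le q\le T^{-11/40}$. Below, "negligible" means smaller than every inverse power of $T$.

*Step 1: the channel and the codebooks.* Write $Z_t=(X_t,Y_t)$, with $X_0=1$ and $Y_0=0$. Under hypothesis $b\in[K]$, let

$$
X_t=\rho X_{t-1}+(1-\rho)(1+U_t)+sG_t,\qquad Y_t=\rho Y_{t-1}+E_t.
$$

Here $U_t$ is uniform on $[-\frac14,\frac14]$, $G_t$ is standard Gaussian, $E_t$ has density $g_b$, and all these variables are independent.

The density $\psi$ of $(1-\rho)(1+U_t)+sG_t$ is at most $2/(1-\rho)$ and is $\mathcal O(1/s)$-Lipschitz. Thus Assumption 1 holds for a constant $L$. Except with negligible probability, all rounds satisfy

$$
|X_t-1|\le\tfrac12,\qquad\|Y_t\|\le B-1. \tag{14}
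$$

Using (9), set $\mathbf r_a^\pm=\mathbf r\big(q(\beta\pm t_a),\mp qu_a\big)=2\mathbf e_1+\mathcal O(q)$, and

$$
C_a=\{0,\ \mathbf r_a^+,\ \mathbf r_a^-,\ \tfrac52\mathbf e_1\}\cup\{-10j\,\mathbf e_1:1\le j\le M-4\}.
$$

Suppose that (14) holds, and note that $qB\to0$. Both codewords $\mathbf r_a^\pm$ are then decoded incorrectly, because their outputs are closer to $\frac52\mathbf e_1$. The other nonzero codewords are decoded correctly. The codeword $0$ is decoded incorrectly exactly when $X_t+q(h_a(Y_t)-\beta)>1$. With $\bar h_a=\min\{h_a,B\}-\beta$, this gives

$$
M\ell(C_a,Z_t)=2+\mathbb 1\{X_t+q\bar h_a(Y_t)>1\}. \tag{15}
$$

From now on, we take (15) as the definition of the loss. This changes the expected regret negligibly. Each $\bar h_a$ is $1$-Lipschitz and bounded in absolute value by $B$. Its stationary mean is $-\Delta\mathbb 1\{a=b\}$, up to a negligible error.

Let $A_t$ be the learner's choice. Put $H_0=0$, $H_t=\bar h_{A_t}(Y_t)$, and $O_t=X_t+qH_t$. Let $\mathcal G_t$ be generated by the learner's random seed and by $(U_i,O_i)_{i\le t}$. By (15), $A_t$ is $\mathcal G_{t-1}$-measurable.

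Given $\mathcal G_{t-1}$, observing $(U_t,O_t)$ is equivalent to observing

$$
(U_t,\ G_t+\Lambda_t),\qquad\Lambda_t=\frac qs(H_t-\rho H_{t-1}),\qquad|\Lambda_t|=\tilde{\mathcal O}(q). \tag{16}
$$

Let $P_b$ be the law of these observations and the seed under hypothesis $b$. Let $P_\circ$ be their law when $O_t=X_t$ for all $t$.

*Step 2: the past says little about $Y_t$.* We claim that, for $t>\tau$ and $r\in\{t-1,t\}$,

$$
\mathbb E_b\max_a\Big|\mathbb E_b[\bar h_a(Y_r)\mid\mathcal G_{t-1}]+\Delta\mathbb 1\{a=b\}\Big|^2=\tilde{\mathcal O}(q^2). \tag{17}
$$

The vector $\Xi=(E_{t-\tau+1},\dots,E_t)$ is independent of $\mathcal G_{t-\tau}$. Given $\mathcal G_{i-1}$ and all the $E_j$, the observation (16) in round $i$ has relative entropy $\Lambda_i^2/2$ with respect to the fixed law of $(U_i,G_i)$. The chain rule for mutual information therefore gives

$$
I(\Xi;\mathcal G_{t-1})\le\tau\cdot\tilde{\mathcal O}(q^2)=\tilde{\mathcal O}(q^2).
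$$

By Pinsker's inequality, the expected squared total variation distance between the conditional and unconditional laws of $\Xi$ is $\tilde{\mathcal O}(q^2)$. This controls the conditional means of all functions of $\Xi$ bounded by $B$ simultaneously.

The variable $\sum_{i=t-\tau+1}^r\rho^{r-i}E_i$ is a function of $\Xi$. It is within $\mathcal O(\rho^{\tau-1})$ in $L^2$ of $Y_r$, and also of a variable with the stationary law. Since the $\bar h_a$ are $1$-Lipschitz, these replacements have negligible effect. This proves (17).

*Step 3: the hypotheses are indistinguishable on average.* Let $|\Lambda|\le1$ be independent of a standard Gaussian $G$, and let $\Lambda'$ be an independent copy of $\Lambda$. Bounding relative entropy by the $\chi^2$-divergence gives

$$
\mathrm{KL}(G+\Lambda\,\|\,G)\le\mathbb Ee^{\Lambda\Lambda'}-1\le(\mathbb E\Lambda)^2+(\mathbb E\Lambda^2)^2.
$$

Apply this inequality conditionally to (16), and use (17) in the rounds after $\tau$. Let $n_b$ count the uses of $C_b$. Since $(q\Delta/s)^2=s^2K/T$, every learner satisfies

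$$
\mathrm{KL}(P_b\|P_\circ)\le\mathcal O\Big(\frac{s^2K}T\Big)\mathbb E_b[n_b]+\tilde{\mathcal O}(Tq^4+q^2). \tag{18}
$$

The last term is $o(1)$.

Modify the learner so that it substitutes another codebook whenever using $C_b$ would make $n_b$ exceed $T/(sK)$. Let $P_b'$ be the resulting law. The law $P_\circ$ does not depend on the learner's actions, so (18) gives $\mathrm{TV}(P_b',P_\circ)=o(1)$, uniformly in $b$.

The laws $P_b$ and $P_b'$ agree on the event that the original learner's count is at most $T/(sK)$. Hence

$$
\mathrm{TV}(P_b,P_\circ)\le2\,\mathrm{TV}(P_b',P_\circ)+P_\circ\big(n_b>T/(sK)\big).
$$

Because $\sum_bn_b=T$, the last term averages to at most $s$ over $b$. Thus

$$
\frac1K\sum_b\mathrm{TV}(P_b,P_\circ)=o(1). \tag{19}
$$

*Step 4: the regret.* Given the entire past and $E_t$, the density of $X_t$ is $\psi(\cdot-\rho X_{t-1})$. Within distance $qB$ of $1$, it equals $\Psi_t+\tilde{\mathcal O}(q)$, where

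$$
\Psi_t=\psi(1-\rho O_{t-1}).
$$

The variable $\Psi_t$ is $\mathcal G_{t-1}$-measurable and bounded by a constant. For $t>\tau$, equations (15) and (17) give

$$
\begin{aligned}
M\,\mathbb E_b[\ell(C_{A_t},Z_t)-\ell(C_b,Z_t)]
&=q\,\mathbb E_b\big[\Psi_t\big(\bar h_{A_t}(Y_t)-\bar h_b(Y_t)\big)\big]+\tilde{\mathcal O}(q^2)\\
&=q\Delta\,\mathbb E_b\big[\Psi_t\mathbb 1\{A_t\ne b\}\big]+\tilde{\mathcal O}(q^2).
\end{aligned}
$$

The quantity $\mathbb E_\circ\Psi_t$ is the density of $X_t$ at $1$. This density is log-concave, is symmetric about $1$, and has variance at most $1$ for large $T$. Its value at $1$ is therefore bounded below by a positive absolute constant. By (19),

$$
\frac1K\sum_b\mathbb E_b\big[\Psi_t\mathbb 1\{A_t\ne b\}\big]=\Big(1-\frac1K\Big)\mathbb E_\circ\Psi_t+o(1)=\Omega(1).
$$

Summing over $t$, we find a hypothesis $b$ with

$$
\mathbb E_b[\mathrm{Reg}_T]\ge\Omega(Tq\Delta)-\tilde{\mathcal O}(Tq^2)-\tau.
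$$

Here $Tq\Delta=\sqrt{KT}/\log^2T$, while $Tq^2\le T^{9/20}$. This proves the lemma. ∎

For the first claim of Theorem 4, fix a unit vector $u\in\mathbb R^{d-1}$. Let $g_\pm$ be uniform on the ball of radius $1-\rho$ about $\pm(1-\rho)u$, and put $h_\pm(y)=|\langle u,y\rangle\mp1|$. Then $\langle u,Y^{(g_\pm)}\rangle$ has the law of $\pm1+W$, where $W$ is symmetric and $|W|\le1$. This is a $(2,\Delta)$-family with $\beta=2$ and $\Delta=2-\mathbb E|W|\ge1$, so Lemma 5 applies.

For the second claim, take the largest $m$ with $(c'/m)^m\ge T^{-1/5}$ in Lemma 4. Then

$$
m=\Big(\frac15+o(1)\Big)\frac{\log T}{\log\log T},\qquad K=\Theta(\rho^{-m(d-2)})=T^{o(1)}.
$$

Lemma 5 gives $\mathcal R_T(\mu)=\Omega\big(\sqrt T\,\rho^{-m(d-2)/2}/\log^2T\big)$, which is the stated bound. ∎
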